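# LOWER BOUNDS FOR REVERSE CONVEX FORMULATIONS OF GENERAL INTEGER VARIABLES VIA HALF-INTEGRAL POINTS

Claude

*Autonomous unpublished manuscript*

Any number of facial disjunctions, and in particular of zero-one restrictions, can be merged into one reverse convex constraint. We ask how many reverse convex constraints are needed, without auxiliary variables, to confine $n$ variables to $\{0,1,\ldots,K\}$. One constraint per disjunction gives $nK$. We prove that, when $K$ is sufficiently large in terms of $n$, not a single constraint can be saved, and the excluded sets in an optimal formulation are unique. Once $K$ exceeds a threshold of order $n\log^3 2n$, more than $n(K-2)$ constraints are needed merely to exclude the noninteger half-integral points. A construction shows that this bound is within $n$ of the truth. For all $n$ and all $K\ge3$, an exact formulation needs more than $(n+1)(K-2)/2$ constraints. The bound previously available had leading term $(n!)^{1/n}K$, which is about $nK/e$.

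*Key words:* Reverse convex programs, disjunctive programming, general integer variables, lattice-free convex sets, lower bounds.

## 1. Introduction

A constraint $g(x)\le0$ is called reverse convex if $g:R^n\to R$ is concave. Raghavachari (1969) noticed that one such constraint makes all the variables of the unit cube binary. Hillestad and Jacobsen (1980) developed the structure theory of reverse convex programs. Sen and Sherali (1987) extended it to nondifferentiable functions in order to include disjunctive programs. Their Proposition 2.1 merges all the disjunctions of a facial disjunctive program into a single constraint. For nonfacial programs they retain one constraint per disjunction.

This paper determines how far that merging can be carried for the most familiar nonfacial disjunctions, those of general integer variables. Let $K$ be a positive integer, let $B=[0,K]^n$, and consider

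$$S=\{x\in B:\ g_i(x)\le0,\ i=1,\ldots,p\},\tag{1.1}$$

where the $g_i:R^n\to R$ are concave. We call (1.1) a *formulation* if $S=B\cap Z^n$, and we write $\rho(n,K)$ for the least possible $p$. Further linear constraints cannot help, since $B$ is the convex hull of its integer points. We call (1.1) a *weak formulation* if $S\cap\frac12Z^n=B\cap Z^n$. This includes every system that retains the integer points and enforces integrality of each coordinate up to a tolerance smaller than $\frac12$.

Clearly $\rho(n,1)=1$ and $\rho(1,K)=K$. The issue is whether different variables can share constraints when $K>1$. We allow no auxiliary variables, because binary expansion would reduce $p$ to one. Kaibel and Weltge (2015) make the same restriction in their lower bounds for integer linear formulations.

The closest earlier result is due to Lawrence and Morris (2009). If the complement of a union of $N$ open convex sets in $R^n$ is finite, then it has at most $\binom{N-1}{n}$ points. Taking $N=p+2n$ gives

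$$\rho(n,K)\ge(n!)^{1/n}(K+1)-2n.\tag{1.2}$$

We know of no earlier bound with a larger coefficient of $K$ in general dimension. Keller and Perles (2025, 2026) study isolated points of such complements for convex sets that need not be open, and covering numbers for planar point sets in general position. Dash et al. (2014) study coverings of a lattice-free set by split sets. Hildebrand and Göß (2024) treat problems in which integrality is imposed in addition to reverse convex constraints.

Section 2 describes the natural formulation. Section 3 proves that $\rho(n,K)>(n+1)(K-2)/2$ for all $n$ and all $K\ge3$. This already improves the coefficient of $K$ in (1.2) in every dimension $n\ge2$. Section 4 obtains the correct coefficient: weak formulations need more than $n(K-2)$ constraints once $K$ exceeds a threshold of order $n\log^3 2n$. It also treats boxes with unequal sides. Section 5 proves our main result, that $\rho(n,K)=nK$ when $K$ is sufficiently large in terms of $n$, and identifies all optimal formulations in that range. Finally, Section 6 shows that for $K\ge3$ an arbitrarily small tolerance permits a saving of $n-1$ constraints.

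## 2. The role of the facial property

For an integer $c$, put $\phi_c(t)=\operatorname{Min}\{t-c,\ c+1-t\}$. The disjunction "$x_j\le c$ or $x_j\ge c+1$" then reads $\phi_c(x_j)\le0$. Hence

$$\phi_c(x_j)\le0,\qquad j=1,\ldots,n,\quad c=0,\ldots,K-1,\tag{2.1}$$

is a formulation, and $\rho(n,K)\le nK$. Its constraints exclude the *slabs*

$$\Sigma_{jc}=\{x\in B:\ c<x_j<c+1\}.$$

When $K=1$ the functions in (2.1) are nonnegative on $B$, so their sum can replace them. This is the facial case. When $K>1$ they change sign, and summation fails.

The failure of summation does not by itself rule out savings. Consider the simplex $x_0+\cdots+x_n=K$, $x\ge0$, in place of $B$. At most one of its $n+1$ coordinates exceeds $K/2$, and that coordinate is an integer if the others are. Thus the $(n+1)\lceil K/2\rceil$ constraints $\phi_c(x_j)\le0$ with $0\le c<\lceil K/2\rceil$ enforce integrality, although each variable still ranges over $\{0,\ldots,K\}$.

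Given a weak formulation, we write

$$C_i=\{x\in B:\ g_i(x)>0\}.$$

These sets are convex and contain no integer point. Constraints with $C_i=\emptyset$ are discarded.

**Lemma 2.1.** *Let $\Phi$ be an affine subspace that meets $C_i$, and let $D\subseteq B\cap\Phi$ be a convex set on which $g_i\ge0$. Then the interior of $D$ relative to $\Phi$ contains no integer point.*

**Proof.** Take $u\in C_i\cap\Phi$. Any point $x\ne u$ of this interior lies strictly between $u$ and a point of $D$. Concavity gives $g_i(x)>0$, so the interior is contained in $C_i$. □

## 3. Residue densities and a bound in every dimension

We will measure a set of integer points by the number of residue classes that it occupies.

**Definition 3.1.** For $X\subseteq Z^n$ and an integer $s\ge2$, let $\delta_s(X)$ be the cardinality of the image of $X$ in $(Z/sZ)^n$, divided by $s^n$.

This density is subadditive, and it is invariant under integer translations and unimodular transformations.

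We use Kneser's theorem in the following form (see Nathanson (1996), Chapter 4). If $A$ is a nonempty subset of a finite abelian group, $A_k$ is its $k$-fold sumset, and $H$ is the stabilizer of $A_k$, then

$$|A_k|\ge k|A+H|-(k-1)|H|.\tag{3.1}$$

The next proof combines a standard consequence of (3.1) with a geometric series argument familiar from work on covering radii (Guruswami, Micciancio and Regev (2005)).

**Lemma 3.1.** *Let $X\subseteq Z^n$ be finite and let $\lambda\ge1$. If $\delta_s(X)\ge2\lambda/(s-1)$, then the interior of $\operatorname{conv}(X)$ meets every translate of $\lambda Z^n$.*

**Proof.** Assume $0\in X$, and put $C=\operatorname{conv}(X)$ and $\alpha=\delta_s(X)$. Let $A$ be the image of $X$ modulo $s$. Let $G$ be the subgroup generated by $A$, and let $m$ be its index. Then $1\le m\le1/\alpha\le s-1$. Put

$$k=\lceil2|G|/|A|\rceil-1,\qquad\text{so that}\quad 1\le k<2/(m\alpha).$$

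We claim that $A_k=G$. Otherwise its stabilizer $H$ is a proper subgroup of $G$. Since $A$ contains $0$ and generates $G$, we have $|A+H|\ge2|H|$. Then (3.1) gives $|A_k|\ge(k+1)|A+H|/2\ge|G|$, a contradiction.

The preimage of $G$ in $Z^n$ has index $m$, so it contains $mZ^n$. Therefore $mZ^n\subseteq kC+sZ^n$. With $r=m/s<1$, this reads $rZ^n\subseteq(k/s)C+Z^n$. Iterating, and using convexity and $0\in C$, we obtain

$$r^hZ^n\subseteq\frac ks(1+r+\cdots+r^{h-1})C+Z^n\subseteq\frac{k}{s-m}\,C+Z^n\qquad(h\ge1).$$

The set on the right is closed, and the union of the sets on the left is dense. Hence $\theta C+\lambda Z^n=R^n$, where

$$\theta=\frac{\lambda k}{s-m}<\frac{2\lambda}{\alpha\,m(s-m)}\le\frac{2\lambda}{\alpha(s-1)}\le1.$$

In particular, $C$ has an interior point $u$. The set $(1-\theta)u+\theta C$ lies in the interior of $C$ and meets every translate of $\lambda Z^n$. □

**Corollary 3.1.** *In a weak formulation, let $\Phi$ be either $R^n$ or, if $n\ge2$, a hyperplane $x_j=c$ with $c$ an integer. If $\Phi$ meets $C_i$, then $g_i$ vanishes at less than a fraction $2/K$ of the integer points of $B\cap\Phi$.*

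**Proof.** Let $X$ be the set of these zeros. Then $g_i\ge0$ on $\operatorname{conv}(X)$. Apply Lemma 2.1, and apply Lemma 3.1 within $\Phi$ with $s=K+1$ and $\lambda=1$. □

**Theorem 3.1.** *For all $n\ge1$ and $K\ge3$, we have $\rho(n,K)>(n+1)(K-2)/2$.*

**Proof.** Consider a formulation and a point $v\in\{1,\ldots,K-1\}^n$. For each constraint active at $v$, choose $\xi_i$ with $g_i(x)\le\xi_i(x-v)$ for all $x$. If at most $n$ constraints were active, some $d\ne0$ would satisfy $\xi_id\le0$ for all of them. Then $v+\varepsilon d$ would be feasible for all small $\varepsilon>0$, which is impossible. So at least $n+1$ constraints are active at $v$.

The proof of Corollary 3.1, with $s=K-1$, shows that each constraint is active at less than a fraction $2/(K-2)$ of these points. Hence $2p/(K-2)>n+1$. □

## 4. Half-integral points and weak formulations

Counting active constraints loses a factor of about two. To recover it we examine the half-integral points, which we make integral by the substitution $y=2x$. Points of $2Z^n$ will be called *even*.

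**Definition 4.1.** A finite set $T\subseteq Z^n$ is *free* if $\operatorname{conv}(T)$ contains no even point. An *odd hyperplane* is a set $\{y:\pi y=c\}$, where $\pi\in Z^n$ is primitive and $c$ is an odd integer.

An odd hyperplane contains no even point, and its integer points have density $\delta_s=1/s$. In a weak formulation, the sets $2C_i\cap Z^n$ are free and cover the points of $\{0,\ldots,2K\}^n$ that are not even.

For odd $s$, the grid $Y_s=\{0,\ldots,2s-1\}^n$ is partitioned into the *blocks*

$$Q_z=z+s\{0,1\}^n,\qquad z\in\{0,\ldots,s-1\}^n.$$

Each block contains exactly one point of each class modulo 2. A set $T\subseteq Y_s$ meets exactly a fraction $\delta_s(T)$ of the blocks. We will show that every block requires $n$ free sets, whereas a free set meets hardly more than one block in $s$. The first assertion reduces to the binary case of the covering theorem of Jamison (1977).

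**Lemma 4.1.** *Let $s\ge n+1$ be odd. At least $n$ free sets are needed to cover the points of a block that are not even.*

**Proof.** Let $T$ be free. We claim that the system

$$ay\equiv1\pmod2,\qquad y\in T\cap Q_z,$$

has a solution $a$. Otherwise $(0,1)$ is a sum modulo 2 of at most $n+1$ of the vectors $(y,1)$. Thus some odd number $k\le n+1$ of points of $T\cap Q_z$ have an even sum. Repeat one of them $s-k$ more times. As $s-k$ is even, the sum of the resulting $s$ points is still even. It is also divisible by $s$, because all the points are congruent to $z$ modulo $s$. Their average is therefore an even point of $\operatorname{conv}(T)$, a contradiction.

Given fewer than $n$ free sets, choose a nonzero class $f$ modulo 2 that is orthogonal to all the corresponding vectors $a$. The point of $Q_z$ in the class $f$ is not covered. □

For the second assertion we use the flatness theorem of Khinchine (1948). There is a number $w_n$ such that, for every nonempty compact convex set in $R^n$ that misses $Z^n$, some primitive $\pi\in Z^n$ satisfies $\operatorname{Max}\pi x-\operatorname{Min}\pi x\le w_n$ on that set. We take the $w_n$ to be nondecreasing integers with $w_n\ge n$. By Reis and Rothvoss (2023), they can be chosen with $w_n=O(n\log^3 2n)$.

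For $T\subseteq Z^n$, define the *slices* $T(c)=\{u\in Z^{n-1}:(u,c)\in T\}$.

**Lemma 4.2.** *Let $n\ge2$ and let $T\subseteq Z^n$ be free. After a unimodular transformation, at most $2w_n+1$ slices are nonempty, the slices with $c$ even are free, and one of the following holds:*

*(i) for some odd $c$, all $y\in T$ satisfy $|y_n-c|\le1$;*

*(ii) the convex hull of each slice misses some translate of $4Z^{n-1}$.*

**Proof.** We may assume $T\ne\emptyset$. Apply the flatness theorem to $\frac12\operatorname{conv}(T)$, and make $\pi y$ the last coordinate. The transformation preserves $2Z^n$, and the first two assertions follow. In particular, slices with $c$ even satisfy the condition in (ii).

Suppose that (i) fails, and let $T(c)$ be a nonempty slice with $c$ odd. Some $y\in T$ has $|y_n-c|\ge2$. Consider the section of $\operatorname{conv}(T)$ at the even level adjacent to $c$ on the side of $y$. It contains a translate of $\frac12\operatorname{conv}T(c)$, and it misses $2Z^{n-1}$. Hence $\operatorname{conv}T(c)$ misses a translate of $4Z^{n-1}$. □

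**Lemma 4.3.** *Let $s\ge16w_n+8$ and let $T\subseteq Z^n$ be free. Then $\delta_s(T)<1/(s-2)$. Moreover, some odd hyperplane $H$ satisfies*

$$\delta_s(T\setminus H)\le\frac{16w_n+8}{s(s-1)}.\tag{4.1}$$

**Proof.** We use induction on $n$. For $n=1$, the set $T$ consists of at most one point, which is odd. For $n\ge2$, apply Lemma 4.2, and note that the slice $T(c)$ contributes at most $\delta_s(T(c))/s$ to $\delta_s(T)$.

In case (i), take $H=\{y:y_n=c\}$. The two adjacent slices are free, so $\delta_s(T\setminus H)<2/(s(s-2))$ by induction. This gives (4.1), and also

$$\delta_s(T)<\frac1s+\frac{2}{s(s-2)}=\frac1{s-2}.$$

In case (ii), Lemma 3.1 with $\lambda=4$ shows that each slice has density less than $8/(s-1)$. Hence $\delta_s(T)$ is at most the right side of (4.1), which is at most $1/(s-1)$. Any odd hyperplane will do. □

**Theorem 4.1.** *If $K\ge16w_n+8$, then every weak formulation has $p>n(K-2)$.*

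**Proof.** Suppose that $K$ is odd, and take $s=K$. By Lemma 4.1, each block meets at least $n$ of the free sets $T_i=2C_i\cap Y_s$. Averaging over the blocks and applying Lemma 4.3, we obtain

$$n\le\sum_{i=1}^p\delta_s(T_i)<\frac{p}{K-2}.$$

If $K$ is even, take $s=K+1$ and adjoin the $n$ free sets $\{y\in Y_s:y_j=2K+1\}$. The same argument gives $p+n>n(K-1)$. □

The blocks require the sides of $B$ to be equal. For other boxes we use polynomials, at the price of a larger error term. Alon and Füredi (1993) proved that a polynomial vanishing at all but exactly one point of a product $A_1\times\cdots\times A_m$ of finite sets of reals has degree at least $\sum_j(|A_j|-1)$. We apply this in the punctured manner of Ball and Serra (2009), together with the dimension count used, for example, by Guth and Katz (2010).

**Theorem 4.2.** *Replace $B$ by $\prod_{j=1}^n[0,K_j]$, where the $K_j$ are any positive integers, and put $\kappa=\sum_jK_j$. Then every weak formulation has $p\ge\kappa-4n^2w_n\sqrt\kappa$.*

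**Proof.** We may assume $p\le\kappa$. Put $t=\lfloor4nw_n\sqrt\kappa\rfloor$. Fix at zero every variable with $K_j<t$. Let $m$ be the number of remaining variables, and let $\kappa'\ge\kappa-(n-m)t$ be the sum of their ranges. If $m\le1$, then $p\ge\kappa'$ and we are done. For $m\ge2$ it suffices to prove $p\ge\kappa'-t$.

Apply Lemma 4.2 to each free set $2C_i\cap Z^m$. Then apply the flatness theorem to its slices, omitting the middle slice in case (i). This covers the set by one odd hyperplane and at most $(2w_n+1)(4w_n+1)\le15w_n^2$ affine subspaces of dimension $m-2$. Let $F_1$ be the product of the $p$ affine functions defining these hyperplanes. It has no even zero.

Since $(t+m)(t+m-1)>16n^2w_n^2\kappa$, we have

$$\binom{t+m}{m}>15w_n^2\,p\binom{t+m-2}{m-2}.$$

Hence some nonzero polynomial $F_2$ of degree at most $t$ vanishes on all the subspaces of dimension $m-2$. As $K_j\ge t$ for the remaining variables, $F_2(v)\ne0$ at some even point $v$ of the grid $\prod_j\{0,\ldots,2K_j\}$.

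Let $F_3$ be the product of the $\kappa'$ factors $y_j-a$, where $a\in\{0,2,\ldots,2K_j\}$ and $a\ne v_j$. Then $F_1F_2F_3$ vanishes at every point of the grid except $v$. Therefore $p+t+\kappa'\ge2\kappa'$. □

**Remark 4.1.** The analogue of (2.1) has $\kappa$ constraints, so Theorem 4.2 is asymptotically sharp in each fixed dimension. Both theorems of this section use only the convexity of the sets $C_i$. They therefore hold for quasiconcave $g_i$, whether continuous or not.

## 5. The exact number of constraints

In this section $n\ge2$ is fixed until the statement of Theorem 5.1, $K$ is large, and implied constants depend only on $n$. We first examine near equality in the count of Theorem 4.1. Call $C_i$ *aligned* if

$$C_i\subseteq\{x:\ c-\tfrac12<x_j<c+\tfrac32\}\tag{5.1}$$

for some index $j$ and some integer $c$.

**Lemma 5.1.** *In a weak formulation with $p\le nK$, all but $O(1)$ of the sets $C_i$ are aligned.*

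**Proof.** Put $L=2^{n+1}$. Let $s$ be the largest integer not exceeding $K$ with $s\equiv1\pmod{(2L^2)!}$. Then $s$ is odd and $p\le ns+O(1)$. Put $T_i=2C_i\cap Y_s$, and let $H_i$ be the odd hyperplane supplied by Lemma 4.3.

*Step 1: most of the hyperplanes have bounded normals.* By (4.1), the sets $T_i\setminus H_i$ together meet a fraction $O(1/s)$ of the blocks. Lemma 4.1, applied to the other blocks, gives

$$\sum_i\delta_s(T_i\cap H_i)\ge n-O(1/s).$$

Each term is at most $1/s$. Hence all but $O(1)$ indices satisfy $\delta_s(T_i\cap H_i)\ge1/(2s)$. Call these indices *heavy*.

Let $i$ be heavy, and let $\pi$ be the primitive normal of $H_i$. We claim that $\|\pi\|_\infty\le L$. Suppose, say, that $|\pi_n|>L$. The homomorphism

$$u\mapsto\sum_{j<n}\pi_ju_j\pmod{\pi_n}$$

on $Z^{n-1}$ is onto, since $\pi$ is primitive. The image of the $\ell_1$-ball of integer radius $r$ grows strictly with $r$ until it is the whole group. So there are $L+1$ vectors of $\ell_1$-norm at most $L$ with distinct images.

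Deleting the last coordinate maps $H_i\cap Y_s$ injectively into one fibre of this homomorphism. The translates of the resulting set by those $L+1$ vectors are disjoint, and therefore

$$|H_i\cap Y_s|\le\frac{(2s+2L)^{n-1}}{L+1}<\frac{s^{n-1}}2$$

for large $s$. This contradicts heaviness.

*Step 2: each normal occurs nearly a multiple of $s$ times.* Let $\mathcal H$ be the set of distinct hyperplanes $H_i$ with $i$ heavy. Fix a sign for each of their $O(1)$ normals. Choose $z$ uniformly in $(Z/sZ)^n$. Let $N_\pi$ be the number of hyperplanes $\pi y=c$ of $\mathcal H$ with $\pi z\equiv c\pmod s$, and put $N=\sum_\pi N_\pi$. Since $|c|\le2nLs$, we have $N=O(1)$.

The sets $T_i$ with $i$ not heavy meet a fraction $O(1/s)$ of the blocks. Hence, in all but a fraction $O(1/s)$ of the blocks, $\mathcal H$ covers every point that is not even. For those blocks, $N\ge n$ by Lemma 4.1. On the other hand, $\mathrm E N=|\mathcal H|/s\le n+O(1/s)$. It follows that

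$$|\mathcal H|=ns+O(1),\qquad \mathrm E|N-n|=O(1/s),\qquad\operatorname{Var}N=O(1/s).\tag{5.2}$$

Two different normals $\pi,\pi'$ have a nonzero $2\times2$ minor of absolute value at most $2L^2$. This minor is invertible modulo $s$, so $\pi z$ and $\pi'z$ are independent. Thus $\sum_\pi\operatorname{Var}N_\pi=O(1/s)$.

An integer-valued random variable whose mean has fractional part $\theta$ has variance at least $\theta(1-\theta)$. Consequently $\mathcal H$ has $m_\pi s+O(1)$ members with normal $\pi$, where $m_\pi$ is a nonnegative integer. By (5.2), $\sum_\pi m_\pi=n$ for large $s$.

*Step 3: the normals with $m_\pi>0$ are coordinate vectors.* Delete from $\mathcal H$ the $O(1)$ hyperplanes with $m_\pi=0$. The others still cover all but a fraction $O(1/s)$ of each nonzero class of $Y_s$ modulo 2. An odd hyperplane with normal $\pi$ meets the class $f$ only if $\pi f$ is odd. Hence the remaining normals span $(Z/2Z)^n$. Since $\sum m_\pi=n$, they form a basis and all have $m_\pi=1$.

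Fix one of them, $\pi$. Choose $f\in\{0,1\}^n$ whose product is odd with $\pi$ and even with the others. Then the $s+O(1)$ hyperplanes with normal $\pi$ cover all but a fraction $O(1/s)$ of the grid $f+2\{0,\ldots,s-1\}^n$.

Suppose that $\pi$ has two nonzero entries, say $\pi_1$ and $\pi_2$. Fixing the other coordinates leaves an $s\times s$ grid and $s+O(1)$ parallel lines. If $|\pi_1|\ne|\pi_2|$, each line contains at most $(s+1)/2$ grid points. If $|\pi_1|=|\pi_2|$, the lines are diagonals, whose sizes in decreasing order are $s,s-1,s-1,s-2,\ldots$. In either case at most $\frac34s^2+O(s)$ points are covered, a contradiction. Thus $\pi=\pm e_j$ for some $j$.

*Step 4: alignment.* By (5.2) and Step 3, all but $O(1)$ indices $i$ are heavy and have $H_i=\{y:y_j=2c+1\}$ for some $j$ and $c$. For such an index, regard $X=T_i\cap H_i$ as a subset of $Z^{n-1}$. Then $\delta_s(X)\ge\frac12\ge8/(s-1)$.

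If (5.1) failed, the section of $C_i$ at $x_j=c$ or at $x_j=c+1$ would contain a translate of $\frac14\operatorname{conv}(X)$. By Lemma 3.1 with $\lambda=4$, it would contain an integer point. This is impossible, so $C_i$ is aligned. □

Half-integral points alone cannot give the exact answer, as Section 6 will show. We now also use the points that are very close to integer points.

**Definition 5.1.** A *half-edge* is a pair $(v,d)$ with $d=\pm e_j$ and $v,v+d\in B\cap Z^n$. Its *base* is $v$. The set $C_i$ *covers* it if $v+\varepsilon d\in C_i$ for all small $\varepsilon>0$. A *layer* consists of all half-edges with given $d=\pm e_j$ and given $v_j$. There are $2nK$ layers, each with $M=(K+1)^{n-1}$ half-edges. We say that $C_i$ *serves* a layer if it covers at least $4M/K$ of its half-edges.

In a formulation, every half-edge is covered. Indeed, some $C_i$ contains infinitely many of the points $v+d/k$, $k\ge2$, and $C_i$ is convex. If $C_i$ covers $(v,d)$, then $g_i(v)=0$ by continuity.

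**Lemma 5.2.** *In a formulation, a set $C_i$ that serves two layers is contained in a slab.*

**Proof.** By symmetry, suppose that $C_i$ serves the layer with $d=e_j$ and $v_j=c$. Let $X$ be the set of bases of the half-edges that it covers in this layer. By Corollary 3.1, the hyperplane $x_j=c$ misses $C_i$. Hence $x_j>c$ on $C_i$.

Suppose that $C_i$ covers a half-edge whose base $u$ has $u_j\ge c+2$. Then the hyperplane $x_j=c+1$ meets $C_i$. Its intersection with $\operatorname{conv}(X\cup\{u\})$ contains a translate of $\frac12\operatorname{conv}(X)$, on which $g_i\ge0$. By Lemma 3.1 with $s=K+1$ and $\lambda=2$, this translate has an integer point in its interior relative to the hyperplane. This contradicts Lemma 2.1.

Thus every half-edge covered by $C_i$ has its base on $x_j=c$ or $x_j=c+1$. A layer in another coordinate direction has only $2M/(K+1)$ such half-edges, so it is not served. The layer with $d=-e_j$, $v_j=c$ is not served, because $x_j>c$ on $C_i$. The layer with $d=e_j$, $v_j=c+1$ is not served, because the first paragraph would then give $x_j>c+1$ on $C_i$. So the second layer has $d=-e_j$ and $v_j=c+1$. Corollary 3.1 now gives $x_j<c+1$ on $C_i$. □

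**Theorem 5.1.** *For every $n\ge1$ there is a number $K_0(n)$ such that*

$$\rho(n,K)=nK\qquad\text{for all }K\ge K_0(n).$$

*For these $K$, the sets $C_i$ of any formulation with $nK$ constraints are precisely the slabs $\Sigma_{jc}$.*

**Proof.** The case $n=1$ is immediate. Let $n\ge2$, and consider a formulation with $p\le nK$. Whenever $C_i\subseteq\Sigma_{jc}$, replace $g_i$ by $\phi_c(x_j)$. The result is again a formulation. Let $q$ be the number of its sets $C_i$ that are not slabs, and let $r$ be the number of layers that no set serves.

For $K\ge4$, a slab serves two layers and covers no half-edge outside them. By Lemma 5.2, each of the other sets serves at most one layer. Therefore

$$r\ge2nK-2(p-q)-q\ge q.\tag{5.3}$$

We next count the half-edges of the unserved layers. Suppose that $C_i$ satisfies (5.1). The half-edges it covers have their bases on the two hyperplanes $x_j=c$ and $x_j=c+1$. If such a hyperplane meets $C_i$, it contains fewer than $2M/K$ of these bases, by Corollary 3.1. If it misses $C_i$, all the covered half-edges based on it belong to one layer. That layer is either served by $C_i$ or contains fewer than $4M/K$ of them. Hence an aligned set covers $O(M/K)$ half-edges of unserved layers.

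An arbitrary set $C_i$ covers $O(M)$ half-edges in all, by Corollary 3.1 with $\Phi=R^n$. Lemma 5.1 now yields

$$rM\le nK\cdot O(M/K)+O(1)\cdot O(M).$$

Thus $r=O(1)$, and $q=O(1)$ by (5.3).

An unserved layer must be covered by the $q$ sets that are not slabs, each of which covers fewer than $4M/K$ of its half-edges. This requires $q>K/4$, which is impossible for large $K$. Hence $r=0$, and $q=0$ by (5.3). All $nK$ slabs therefore occur, and $p=nK$.

It follows that the original sets $C_i$ lie in distinct slabs. The open unit edges of the integer grid that cross $\Sigma_{jc}$ meet no other slab, so they all lie in the corresponding $C_i$. Their convex hull is $\Sigma_{jc}$, and so $C_i=\Sigma_{jc}$. □

## 6. An illustration using an integrality tolerance

Weighted sums of the functions in (2.1) do produce savings when integrality is required only approximately.

**Proposition 6.1.** *Let $K\ge3$ and $0<\varepsilon<\frac12$. There is a system (1.1) with $p=n(K-1)+1$ such that $S\supseteq B\cap Z^n$ and every coordinate of every point of $S$ is within $\varepsilon$ of an integer.*

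**Proof.** Let $I_1=\{0,\ldots,K-1\}$, and let $I_j=I_1\setminus\{1\}$ for $j\ge2$. Impose

$$\phi_c(x_j)+\frac\varepsilon K\,\phi_1(x_{j+1})\le0,\qquad c\in I_j,\quad j=1,\ldots,n,\tag{6.1}$$

with the second term omitted when $j=n$. There are $n(K-1)+1$ constraints. Integer points satisfy them, since every $\phi_c$ is nonpositive at integers.

Let $x\in B$ satisfy (6.1). We show by induction that $x_j\in[c,c+1]$ for some $c\in I_j$. This is clear for $j=1$. If it holds for some $j<n$, then $\phi_c(x_j)\ge0$, and (6.1) forces $\phi_1(x_{j+1})\le0$. Hence $x_{j+1}\in[0,1]\cup[2,K]$, as required.

For this $c$, the distance from $x_j$ to the nearest integer is $\phi_c(x_j)$. Since $\phi_1\ge-K$ on $[0,K]$, (6.1) bounds this distance by $\varepsilon$. □

Consequently, for $K\ge16w_n+8$, the least size of a weak formulation lies between $n(K-2)+1$ and $n(K-1)+1$. The same bounds hold for every fixed tolerance $0<\varepsilon<\frac12$. In particular, for $n\ge2$ the value $nK$ of Theorem 5.1 does not survive any positive tolerance.

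## Conclusion

The facial property lets all zero-one variables share one reverse convex constraint. General integer variables with a sufficiently large common range behave in the opposite way. In the original variables, one constraint per disjunction is optimal, and the excluded sets are uniquely determined within the box. Once $K\ge16w_n+8$, a tolerance smaller than $\frac12$ saves fewer than two constraints per variable.

The threshold $K_0(n)$ produced by our proof of the exact result is very large, and we do not know whether $\rho(n,K)=nK$ holds for all $K\ge2$. When the dimension is large relative to the range, Theorem 3.1 leaves a factor of about two undetermined. The simplex of Section 2 shows that other polytopes can have a different answer.
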